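# Equilibrium selection by mutual reinforcement learning with long memory in repeated prisoner's dilemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players of the repeated prisoner's dilemma take turns learning the optimal memory-$n$ strategy against each other, starting from a random deterministic strategy. We determine the outcome as $n\to\infty$ in an explicit open parameter region where All-$D$, Grim and Win-Stay Lose-Shift are all equilibria. The outcome is decided after $n+O(\ln n)$ games, and it is All-$D$ or a strategy of Grim type, each with probability tending to $1/2$.

## 1. Introduction

In the prisoner's dilemma, defection is the better action whatever the opponent does, yet both players prefer mutual cooperation to mutual defection. Repetition makes cooperation an equilibrium outcome, but only one among many, and longer memory adds further equilibria [1]. A theory of learning should therefore say which equilibrium is reached.

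Usui and Ueda [2] let two players take turns solving the Bellman optimality equation against each other. They showed that, for generic parameters, the only deterministic memory-one strategies that can form symmetric equilibria are All-$D$, Grim and Win-Stay Lose-Shift (WSLS). Meylahn and Janssen [3] computed the best-response graph for memory one, and Meylahn [4] analyzed basins of attraction. Selection by Q-learning with memory one is studied in [5–7]. Ueda [8] gave a necessary condition and examples of equilibria with memory two. Enumeration cannot go much further, since there are $2^{4^n}$ deterministic memory-$n$ strategies. We know of no result on the basins of attraction for general $n$.

In this paper, we ask where the process of [2] goes from a random initial strategy when memory is long. We answer this for players who will pay for a reward in the next round, but not for a later one. The fraction of histories at which they cooperate decays according to the logistic map. After about $n$ games the process freezes, and a fair coin decides between All-$D$ and a strategy of Grim type, whatever the initial tendency to cooperate. Forgiving equilibria exist for every $n$, but the probability of reaching any of them tends to zero.

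Section 2 defines the model, and Section 3 derives the results. Section 4 gives a numerical example, and Section 5 concludes. The two longer proofs are in the appendices.

## 2. Model

The payoffs satisfy $T>R>P>S$ and $2R>T+S$. We regard the outcomes in $\Omega=\{C,D\}^2$ as letters, and write

$$c=(C,C),\qquad d=(D,D),\qquad a_k=\begin{cases}(C,D)&k\text{ even},\\(D,C)&k\text{ odd}.\end{cases}$$

A history is a word $h\in\Omega^n$, with the oldest letter first. A strategy is a map $x:\Omega^n\to\{0,1\}$, where $1$ means cooperation. Applied to a longer word, a strategy reads its last $n$ letters.

The optimal action-value function against $x$ solves

$$Q^*(\alpha,h)=r(\sigma)+\gamma\max_{\alpha'}Q^*(\alpha',h\sigma).\tag{1}$$

Here $\sigma$ is the outcome when the learner plays $\alpha$ and the opponent follows $x$ at $h$, $r$ is the learner's payoff, and $\gamma\in(0,1)$ is the discount factor.

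Player 2 starts with a strategy $x_0$. In game $k+1$, the opponent of the player using $x_k$ adopts the optimal strategy $x_{k+1}$ against it. Thus $a_k$ is the outcome in which only this learner cooperates, and $a_{k+1}$ is the outcome in which only this learner defects.

The values $x_0(h)$ are independent, and each equals $1$ with a fixed probability $p\in(0,1)$. The case $p=1/2$ is the uniform distribution on strategies. We assume

$$\frac{\gamma^2}{1-\gamma}<\frac{\delta}{T-P}<\frac{\gamma(1-2\gamma)}{1-\gamma}\qquad\text{for }\delta=T-R\text{ and }\delta=P-S.\tag{2}$$

This defines a nonempty open set of payoffs for every $\gamma<1/3$. In the donation game, it holds on an interval of $\gamma$ whenever the benefit-to-cost ratio exceeds $3+2\sqrt2$.

Below, "w.h.p." means with probability tending to one as $n\to\infty$. The letter $K$ denotes constants that are independent of $n$ and may change from line to line.

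## 3. Results

### 3.1. Optimal strategy

**Proposition 1.** *Under (2), the optimal strategy is unique and is given by*

$$x_{k+1}(h)=\begin{cases}x_k(hc)\,[1-x_k(ha_{k+1})]&\text{if }x_k(h)=1,\\ x_k(ha_k)\,[1-x_k(hd)]&\text{if }x_k(h)=0.\end{cases}\tag{3}$$

*Proof.* Defection maximizes the present payoff and earns at least $P$, and no round pays more than $T$. Hence

$$\max_\alpha Q^*(\alpha,h)=\frac{P}{1-\gamma}+(T-P)\,[x_k(h)+\varepsilon(h)],\qquad 0\le\varepsilon(h)\le\frac{\gamma}{1-\gamma}.$$

Let $h^C$ and $h^D$ be the successors of $h$ under the learner's two actions. For the appropriate $\delta$,

$$Q^*(C,h)-Q^*(D,h)=-\delta+\gamma(T-P)\,[x_k(h^C)-x_k(h^D)+\varepsilon(h^C)-\varepsilon(h^D)].$$

By (2), this is positive if $x_k(h^C)=1$ and $x_k(h^D)=0$, and negative otherwise. ∎

All-$D$, Grim and WSLS are fixed by (3) for every $n$. Everything below uses only (3). The results therefore also hold for learners who plan only two rounds ahead, for any $\gamma$ with $\gamma(T-P)>\max(T-R,P-S)$.

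Call $x$ a *trigger strategy* if $x(h)=0$ whenever $h$ does not end in $c$. If $x_k$ is a trigger strategy, (3) gives

$$x_{k+s}(h)=\prod_{t=0}^{s}x_k(hc^t).\tag{4}$$

All later strategies are then trigger strategies, and an equilibrium is reached by game $k+n$. If $x_k(c^n)=0$, it is All-$D$. Otherwise we say that it is of *Grim type*: mutual cooperation continues forever from $c^n$, and any defection is followed by permanent mutual defection.

### 3.2. The first $n$ games

Define

$$p_0=p,\qquad p_{k+1}=p_k(1-p_k).\tag{5}$$

Since $1/p_{k+1}=1/p_k+1/(1-p_k)$, we have

$$p_k\le\frac1{k+1},\qquad kp_k\to1,\qquad p_{k-1}\le Kp_k,\qquad \prod_{s=i}^{j-1}(1-p_s)=\frac{p_j}{p_i}.\tag{6}$$

A *point* is a pair $(h,k)$ with $|h|\ge n$ and time $0\le k\le n$. Its value is $x_k(h)$. Its *windows* are the suffixes $h_{(0)},\dots,h_{(k)}$ of $h$, of lengths $n,\dots,n-k$. The shortest one is its *main window*.

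For $|u|\le n$, let $X[u]$ be the array $(x_0(uw))_{w\in\Omega^{n-|u|}}$. Two arrays $X[u]$ and $X[u']$ share no entry unless one of $u,u'$ is a prefix of the other.

**Lemma 2.**

*(a) There is a function $\Phi_k$, not depending on $h$, such that $x_k(h)=\Phi_k(X[h_{(0)}],\dots,X[h_{(k)}])$. If its last argument has independent Bernoulli($p$) entries and the other arguments are fixed arbitrarily, then $\Phi_k=1$ with probability $p_k$.*

*(b) Suppose that some points have distinct main windows, and that no main window is a proper prefix of a window of any of these points. Then their values are independent, and a value at time $k$ is Bernoulli($p_k$).*

*Proof.* (a) Let $\Phi_0$ be the identity. We have $(h\sigma)_{(j)}=h_{(j+1)}\sigma$, and $X[u\sigma]$ is the quarter of $X[u]$ whose indices begin with $\sigma$. Denote this quarter of an array $Z$ by $Z^\sigma$. Define $\Phi_{k+1}(Z_0,\dots,Z_{k+1})$ by (3), substituting $\Phi_k(Z_0,\dots,Z_k)$ for $x_k(h)$ and $\Phi_k(Z_1^\sigma,\dots,Z_{k+1}^\sigma)$ for $x_k(h\sigma)$.

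Fixing $Z_0,\dots,Z_k$ fixes which line of (3) is used. By induction, the two values in that line are independent Bernoulli($p_k$) variables. Either line therefore equals $1$ with probability $p_k(1-p_k)$.

(b) Condition on the arrays of all windows longer than $n-k$. This fixes the values at times less than $k$. The arrays of the main windows of length $n-k$ are disjoint from these arrays and from each other. By (a), the values at time $k$ are conditionally independent Bernoulli($p_k$) variables. ∎

**Proposition 3.** *Let $0\le k\le n$.*

*(a) The expected fraction of histories with $x_k(h)=1$ differs from $p_k$ by at most $k4^{k-n}$.*

*(b) The probability that $x_k(c^n)=1$ is*

$$y_k=p_k^2\sum_{j=0}^k\frac1{p_j},\qquad\text{and } y_k\to\frac12\text{ as }k\to\infty.\tag{7}$$

*(c) W.h.p., $x_{n-\lceil\ln n\rceil}$ is not a trigger strategy.*

*Proof.* (a) For each $1\le t\le k$, exactly $4^k$ histories have $h_{(k)}$ as a prefix of $h_{(k-t)}$. Lemma 2(b) applies to every other single point $(h,k)$.

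(b) Lemma 2(b) applies to the family consisting of $(c^n,0)$ and all $(c^n\sigma,j)$ with $\sigma\ne c$ and $j<n$. By (3), $x_k(c^n)$ is therefore a Markov chain. It moves from $1$ to $0$ with probability $p_k$, and from $0$ to $1$ with probability $p_{k+1}$. Hence $y_{k+1}=(1-p_k)^2y_k+p_{k+1}$. Dividing by $p_{k+1}^2$ and summing gives the formula, and (6) gives the limit.

(c) Put $l=\lceil\ln n\rceil$. Lemma 2(b) applies to the points $(c^nu,n-l)$ with $u\in(\Omega\setminus\{c\})^l$. Their values all vanish with probability $(1-p_{n-l})^{3^l}\to0$. ∎

Proposition 3 does not identify the limit. After game $n$ the independence is exhausted, and the remaining cooperative entries could conceivably rebuild an equilibrium such as WSLS, or cycle. The next two subsections exclude this.

### 3.3. Loss of memory

Ueda [8, Proposition 1] observed that the optimal strategy depends on the oldest round only through the opponent's action. We show that, from a random start, the dependence on old rounds disappears.

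A *path* from time $k$ to time $k'$ is a sequence of words $w_k,w_{k-1},\dots,w_{k'}$, with $w_k$ empty. The step from time $j$ is either a *pause*, $w_{j-1}=w_j$, or appends a letter, $w_{j-1}=w_j\sigma$. It is *regular* if it appends $a_{j-1}$, and *irregular* otherwise. The *word of the path* is $w_{k'}$. The path is *active* for $h,h'$ if, at each of its times $j$, we have $x_j(hw_j)=1$ or $x_j(h'w_j)=1$.

A word of length at least $n$ is *$(v,\ell)$-padded* if it has the form $z^isv$, where $i\ge0$, $|s|\le\ell$, and $z$ is a letter different from the first letter of $v$. Put $L=\lceil\ln^2n\rceil$.

**Lemma 4.** *Let $h,h'$ be $(v,\ell)$-padded, where $2\ell\le|v|$ and $v$ is not a power of $c$. Let $k\le n-|v|$. The following bounds hold uniformly for large $n$.*

*(a) For every $\lambda\ge1$ there is $K$ such that an active path from time $k$ with at least $i$ irregular steps exists with probability at most $n^K\lambda^{-i}$.*

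*(b) If $k\ge3n/4$, such a path with at most $L$ steps exists with probability at most $n^{1-i/6}$.*

The proof is in Appendix A. We apply the lemma to a path of disagreements, a standard device for comparing random fields [9]. Put $M(m)=\min(n,\,m+\lfloor m/3\rfloor)$.

**Proposition 5.** *There is a constant $K_0$ such that, w.h.p., the following holds for every $m$ with $K_0\ln n\le m\le n$.*

*$(E_m)$ On histories that do not end in $c^m$, the strategy $x_{n-m}$ depends only on the last $M(m)$ letters.*

*Proof.* $(E_n)$ is trivial. Suppose that $(E_{m+1})$ holds and $(E_m)$ fails. If $h$ does not end in $c^m$, then neither $h$ nor any $h\sigma$ ends in $c^{m+1}$. By (3), $x_{n-m}(h)$ then depends only on the last $M(m+1)\le3m/2$ letters.

We can therefore choose $h,h'$ violating $(E_m)$ that are $(v,\lfloor m/2\rfloor)$-padded. Here $v$ is their common suffix of length $m$, and the padding letter is a fixed function of $v$. There are at most $2^{6m}$ such pairs.

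If $x_j(hw)\ne x_j(h'w)$ and $j\ge1$, then one of the five values on the right side of (3) also differs. So there is a path from time $n-m$ to time $0$ along which the two values differ. This path is active. Its word $w$ satisfies $M(m)+|w|<n$, because $x_0(hw)\ne x_0(h'w)$. Hence it has at least $m/3$ pauses.

By Lemma 4(a) with $\lambda=2^{21}$, the probability that this happens for some pair is at most $n^K2^{-m}$. The sum over $m\ge K_0\ln n$ tends to zero if $K_0$ is large. ∎

### 3.4. End of learning

From now on, fix $m=\lceil K_0\ln n\rceil$ and $k_1=n-m$. At time $k_1$, the strategy has logarithmic memory outside the histories ending in $c^m$. Appendix B shows that what remains then dies out.

**Proposition 6.** *W.h.p., $x_k$ is a trigger strategy for some $k\le n+K\ln n$, and $x_k(c^n)=x_{k_1}(c^n)$ for all $k\ge k_1$.*

### 3.5. Summary

**Theorem 7.** *Assume (2), fix $p\in(0,1)$, and let $n\to\infty$.*

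*(a) W.h.p., the first trigger strategy appears in a game $k$ with $|k-n|\le K\ln n$, and an equilibrium is reached at most $n$ games later.*

*(b) The probability that the limit is All-$D$ tends to $1/2$, and so does the probability that it is of Grim type.*

*Proof.* Part (a) follows from Proposition 3(c), Proposition 6 and (4). By Proposition 6 and (4), w.h.p. the limit is All-$D$ if $x_{k_1}(c^n)=0$, and is of Grim type otherwise. Now apply (7). ∎

Table 1 compares this with memory one. There, applying (3) to the sixteen strategies shows that Grim is reached only from itself, WSLS only from itself and its negation, and All-$D$ from all the others.

| Limit | $n=1$, $p=1/2$ | $n\to\infty$, any $p$ |
|---|---|---|
| All-$D$ | $13/16$ | $1/2$ |
| Grim type | $1/16$ | $1/2$ |
| Any other equilibrium, or a cycle | $2/16$ (WSLS) | $0$ |

*Table 1. Probabilities of the outcomes under (2).*

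The value $1/2$ has a simple explanation. A player usually cooperates to reach a history where the opponent happens to cooperate, and this reason disappears when the opponent learns again. The history $c^n$ is different, because mutual cooperation leads back to it. Cooperation there starts when the opponent happens to reward a unilateral $C$, and stops when the opponent happens to forgive a unilateral $D$. Both accidents have probability about $1/k$ in game $k$. Since $\sum1/k$ diverges, the initial value is forgotten before the accidents cease near game $n$.

## 4. Numerical example

For $(R,S,T,P)=(8,0,9,1)$, condition (2) holds for $0.153\le\gamma\le0.296$. Table 2 evaluates (5) and (7) for $p=1/2$. No simulation is involved.

| $k$ | 0 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| $p_k$ | 0.500 | 0.250 | 0.188 | 0.112 | 0.069 |
| $y_k$ | 0.500 | 0.375 | 0.398 | 0.437 | 0.461 |

*Table 2. Probability of cooperation after $k$ games, at a typical long history ($p_k$) and at $c^n$ ($y_k$).*

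## 5. Conclusion

In the region (2), the basins of All-$D$ and of the Grim-type equilibria each contain asymptotically half of all deterministic memory-$n$ strategies. Long memory thus makes learning more likely to preserve an established cooperation than memory one does, but it eliminates forgiveness.

Three problems remain: (i) the outcome outside (2), in particular for patient players, where the local rule (3) fails; (ii) the number of rounds of mutual cooperation that the limiting Grim-type strategy requires before it cooperates; and (iii) the effect of replacing exact solutions of (1) by finite runs of Q-learning.

## Appendix A. Proof of Lemma 4

The proof is a Peierls-type count, in which irregular steps are charged to independent rare events beside the path. We use the theorem of Fine and Wilf [10]: a word of length at least $t+t'$ with periods $t$ and $t'$ has period $\gcd(t,t')$.

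### A.1. Exits

A *line* is an infinite word $\xi=\xi_1\xi_2\cdots$. We write $\xi^{(b)}$ for its first $b$ letters. An *exit* of $\xi$ is a point $(h\xi^{(b)}\sigma,j)$ or $(h'\xi^{(b)}\sigma,j)$ with $\sigma\ne\xi_{b+1}$ and $j+b+1\le n-|v|$. All its windows have the form $yv\xi^{(b)}\sigma$.

Call $\xi$ *clean* if no window of an exit is a proper prefix of a window of an exit. Lemma 2(b) then applies to any exits with distinct main windows.

**Lemma 8.** *If $v$ has no period at most $\ell$, every line is clean. Otherwise, the line $\xi$ that continues $v$ with its least period is clean, and $v\xi^{(b)}\sigma$ has no period at most $\ell$ when $\sigma\ne\xi_{b+1}$.*

*Proof.* Suppose that $yv\xi^{(b)}\sigma$ is a proper prefix of $y'v\xi^{(b')}\sigma'$. Put $t=\big||y|-|y'|\big|$. If $t=0$, then $\sigma=\xi_{b+1}$, a contradiction.

So $t>0$, and the shorter of $yv,y'v$ is a prefix of the longer. The first letter of $v$ does not occur in the padding, so $t\le\ell$. The two overlapping copies show that $t$ is a period of $v$. This proves the first claim.

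In the periodic case, the theorem of Fine and Wilf shows that every period $t\le\ell$ of $v$ is a multiple of the least one. It is therefore a period of $v\xi$. The letter $\sigma$ lies inside $v\xi^{(b')}$, at distance $t$ from the position of $\xi_{b+1}$. Again $\sigma=\xi_{b+1}$, a contradiction. Likewise, a period at most $\ell$ of $v\xi^{(b)}\sigma$ is a period of $v\xi$, which forces $\sigma=\xi_{b+1}$. ∎

### A.2. Staircases

By (3), if $x_s(g)=x_{s+1}(g)=1$, then $x_s(gc)=1$ and $x_s(ga_{s+1})=0$. If $x_s(g)=0$ and $x_{s+1}(g)=1$, then $x_s(ga_s)=1$.

Suppose that $x_j(g)=1$. Let $\tau_0$ be the least time such that $x_s(g)=1$ for all $\tau_0\le s\le j$. If $\tau_0<j$, repeat this at $(gc,j-1)$ to obtain $\tau_1\le\tau_0$. Continue until the first $t^*$ with $\tau_{t^*}=j-t^*$. The resulting *staircase* satisfies, for $0\le t\le t^*$,

$$\begin{gathered}j-t^*=\tau_{t^*}\le\dots\le\tau_0,\qquad x_s(gc^t)=1\quad(\tau_t\le s\le j-t),\\ x_{\tau_t-1}(gc^ta_{\tau_t-1})=1\quad\text{if }\tau_t>0.\end{gathered}\tag{A.1}$$

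### A.3. Witnesses

Fix the final time $k'$. We first consider only paths whose word is a prefix of a clean line, and assign one such line $\xi$ to each of them.

For each irregular step of an active path, from time $j$, we find a *witness* of some size $1\le q\le j+1$. This is a set of true conditions on the values of exits, with the following properties.

- The exits have distinct main windows, and their times lie in $[j-q-1,\,j-1]$.
- The conditions hold together with probability at most $(K/j)^q$.
- Given the path, $j$ and $q$, there are at most $K^q$ possible witnesses.

Let $w_j=\xi^{(b)}$. The inequality $j+b\le k\le n-|v|$ ensures that all points used below satisfy the time restriction for exits.

**Case 1: $\xi_{b+1}\ne c$.** By (3), $x_j(g)=1$ implies $x_{j-1}(gc)=1$ or $x_{j-1}(ga_{j-1})=1$. If $\xi_{b+1}\ne a_{j-1}$, this gives an exit with value $1$ at time $j-1$. Otherwise the irregular step is a pause. The same argument at time $j-1$ then gives an exit with value $1$ at time $j-2$. This single condition is a witness of size $1$. For $j=1$ we use the empty set of conditions.

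**Case 2: $\xi_{b+1}=c$.** Choose $g\in\{hw_j,h'w_j\}$ with $x_j(g)=1$, and take its staircase. Let $r$ be the largest $t\le t^*$ with $\xi_{b+1}=\dots=\xi_{b+t+1}=c$. For each $0\le t\le r$, take the conditions

$$x_{\tau_t-1}(gc^ta_{\tau_t-1})=1\ \ (\text{if }\tau_t>0),\qquad x_s(gc^ta_{s+1})=0\ \ (\tau_t\le s<j-t).$$

By (6), for each $t$ the product of their probabilities is at most $Kp_{j-t}$. If $r<t^*$, then $\xi_{b+r+2}\ne c$, and we add the conditions

$$x_s(gc^{r+2})=1\qquad(\tau_r\le s\le j-r-2).$$

Let $q$ be $r+1$ plus the number of added conditions. Then $\tau_r\ge j-q$, so the times lie in the required interval.

Two conditions at the same time concern words $gc^t\sigma$ and $gc^{t'}\sigma'$ with $t\ne t'$. Their main windows contain $v$, which is not a power of $c$. After the last letter is deleted, they therefore end in runs of $c$ of different lengths, so they are distinct. By Lemma 2(b) and (6), the probability of the witness is at most

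$$K^qp_jp_{j-1}\cdots p_{j-q+1}\le K^q\frac{(j+1-q)!}{(j+1)!}\le\Big(\frac{3K}{j}\Big)^q.$$

Finally, there are at most $K^q$ choices of $g$, $r$ and the monotone sequence $\tau_0,\dots,\tau_r$ in $[j-q,j]$.

### A.4. Counting paths

Select the first irregular step. If it is from time $j$ and its witness has size $q$, call the steps from times $j,\dots,j-q$ *covered*. Select the first irregular step not yet covered, and continue.

The selected witnesses use disjoint time intervals, so their probabilities multiply. Uncovered steps are regular, and each covered step has five possibilities. If there are at least $i$ irregular steps, the selected sizes satisfy $\sum(q+1)\ge i$. For every $\lambda\ge1$, a union bound over paths and witnesses therefore gives the upper bound

$$\lambda^{-i}\prod_{j=k'+1}^{k}\Big(1+\lambda\sum_{q=1}^{j+1}(K\lambda/j)^q\Big),\tag{A.2}$$

where $K$ does not depend on $\lambda$. For fixed $\lambda$, each factor is $1+O(1/j)$, so the product is polynomial in $n$. In the setting of (b), take $\lambda=n^{1/3}$. The product is then at most $(1+O(n^{-1/3}))^L\le2$.

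If $v$ has no period at most $\ell$, this treats all paths, and we sum over $k'$. Otherwise, let $\xi$ be the periodic line of Lemma 8. A path that leaves $\xi$ consists of a part along $\xi$, one step to some $\xi^{(b)}\sigma$, and a remainder. The remainder is an active path for $h\xi^{(b)}\sigma$ and $h'\xi^{(b)}\sigma$, starting at a time $j\le k-b-1$. These words are $(v\xi^{(b)}\sigma,\ell)$-padded, and all their lines are clean by Lemma 8.

One of the two parts has at least $(i-1)/2$ irregular steps. We sum (A.2) over $b,\sigma,j,k'$. There are $O(n^3)$ choices in (a) and $O(L^3)$ in (b). Using $\lambda^2$ in place of $\lambda$ gives (a). The bound $O(L^3)\,n^{-(i-1)/6}\le n^{1-i/6}$ gives (b). ∎

## Appendix B. Proof of Proposition 6

Put $M=M(m)$, $k_0=k_1-L$ and $\nu=\lceil18K_0\rceil+12$. Throughout, $n$ is large. In particular, $4^M\le n^{3K_0}$.

### B.1. Words of low complexity

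Call a word $g$ of length at least $n$ *admissible* if it does not end in $c^m$. Put $\hat g=z^{n-M}u$, where $u$ consists of the last $M$ letters of $g$. Here $z=d$, unless the $m$-th letter from the end is $d$, in which case $z=c$. By Proposition 5, w.h.p. $x_{k_1}(g)=x_{k_1}(\hat g)$ for all admissible $g$.

A *tail* is the word of a path from $k_1$ to $k_0$ with fewer than $\nu$ pauses and no other irregular steps. If $x_{k_1}(\hat g)=1$, we obtain an active path by pausing whenever the value one time earlier is $1$, and making a regular step otherwise. Apply Lemma 4(b) with $h=h'=\hat g$ to the at most $4^M$ words $\hat g$. It follows that, w.h.p., for all admissible $g$,

$$x_{k_1}(g)=1\ \Longrightarrow\ x_{k_0}(\hat g\theta)=1\text{ for some tail }\theta.\tag{B.1}$$

A word is *alternating* if it alternates between $(C,D)$ and $(D,C)$. A *piece* is an alternating word or a power of $c$. We use three classes of words.

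- A word is *simple* if it has length at most $2L$ and is a concatenation of at most $4\nu$ pieces.
- A word is *tame* if it has length at most $M$ and is a suffix of a power of a simple word. The empty word is tame.
- An admissible word is *plain* if its last $M$ letters form a suffix of $yw$, with $y$ tame and $w$ simple.

The numbers of tails, simple words, tame words, and words $\hat g$ with $g$ plain are all $(\ln n)^{O(1)}$.

**Lemma 9.** *Uniformly over admissible $g$ and tails $\theta$, we have $\Pr[x_{k_0}(\hat g\theta)=1]=O(n^{-1}\ln n)$.*

*Proof.* The word $h=\hat g\theta$ is $(\theta,M)$-padded, and $\theta$ contains an alternating factor longer than $M+1$. Hence, if $\theta$ has a period at most $M$, it is itself alternating. In either case, Lemma 8 provides a clean alternating line $\xi$.

Suppose that $x_{k_0}(h)=1$. If $\xi_1\ne a_{k_0-1}$, one of two exits at time $k_0-1$ has value $1$. This has probability at most $2p_{k_0-1}$.

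Otherwise put $g_s=h\xi^{(k_0-s)}$, so that $g_{s-1}=g_sa_{s-1}$. Let $j$ be the largest time in $[1,k_0]$ with $x_{j-1}(g_j)=1$, or $0$ if there is none. Applying (3) downwards gives $x_j(g_j)=1$, and $x_{s-1}(g_sd)=0$ for $j<s\le k_0$. If $j\ge2$, it also gives $x_{j-1}(g_jc)=1$, and $x_{j-2}(g_j\sigma)=1$ for some $\sigma\in\{c,a_{j-2}\}$.

These are conditions on exits at distinct times. The total probability is thus at most

$$\frac{p_{k_0}}{p_1}+\sum_{j=2}^{k_0}\frac{p_{k_0}}{p_j}\,2p_{j-1}p_{j-2}=O(n^{-1}\ln n).\qquad∎$$

By (B.1), Lemma 9 and a union bound, w.h.p.

$$x_{k_1}(g)=0\quad\text{for every plain }g.\tag{B.2}$$

### B.2. Many cooperative successors

**Lemma 10.** *W.h.p., there are no word $g$ of length at least $n$ and distinct words $w_1,\dots,w_\nu$ with all of the following properties.*

1. *Each $w_i$ has length at most $L$ and is a concatenation of at most $3\nu$ pieces.*
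2. *If $w_i$ is a proper prefix of $w_j$, the next letter of $w_j$ is $c$.*
3. *Each $gw_i$ is admissible, and $x_{k_1}(gw_i)=1$.*

*Proof.* Assume (B.1) and (B.2), and suppose that such words exist. Let $y$ be the longest tame suffix of $g$. No $gw_i$ is plain, so $|y|+|w_i|<M$. Let $\beta$ be the suffix of $g$ of length $|y|+1$.

By (B.1), there are tails $\theta_i$ such that the words $H_i=\widehat{gw_i}\,\theta_i$ satisfy $x_{k_0}(H_i)=1$. Each $H_i$ ends in $\beta W_i$, where $W_i=w_i\theta_i$ is simple. No $W_i$ is a prefix of another, by property 2 and because tails contain no $c$.

These data are determined by the last $M$ letters of $g$, the $w_i$ and the $\theta_i$. There are therefore at most $n^{3K_0}(\ln n)^{O(1)}$ choices. Fix one.

The occurrence of $\beta$ just before $W_i$ is its last occurrence in $H_i$. Otherwise $\beta$ would be a suffix of $\beta\zeta$ for some nonempty prefix $\zeta$ of $W_i$. It would then be a suffix of a power of $\zeta$, and hence tame, contrary to the choice of $y$.

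Call a window of $(H_i,k_0)$ *long* if it contains $\beta$, and *short* otherwise. The short windows are exactly those that are suffixes of $yW_i$.

We claim that if a window $U$ of $H_i$ is a prefix of a window $U'$ of $H_j$, and either is long, then $i=j$ and $U=U'$. In either case $U'$ is long, so $U'=\alpha W_j$ with $\alpha$ ending in $\beta$. The word $\alpha$ is a power of $c$ or $d$ followed by at most $M$ letters. The window $U$ ends in $\theta_i$, which has more than $M$ letters and contains neither $c$ nor $d$. Thus $U$ is not a prefix of $\alpha$, and so $\alpha$ is a prefix of $U$. The last occurrence of $\beta$ in $U$ is then at the end of $\alpha$, which gives $U=\alpha W_i$. Hence $W_i$ is a prefix of $W_j$, and the claim follows.

The arrays of the long windows are therefore independent of each other and of the arrays of all short windows. Conditionally on the latter, the $\nu$ events $x_{k_0}(H_i)=1$ are independent. The conditional probability of the $i$-th event is obtained by averaging $\Phi_{k_0}$ over its long arguments. This random variable depends on our choice only through $(y,W_i)$, and we denote it by $\pi(y,W_i)$.

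By Lemma 9, its mean is $O(n^{-1}\ln n)$. Only $(\ln n)^{O(1)}$ pairs $(y,W)$ arise. By Markov's inequality, w.h.p. all of them satisfy $\pi(y,W)\le n^{-1/2}$. For each choice, the probability that these bounds hold and all $\nu$ events occur is at most $n^{-\nu/2}$. The sum over all choices tends to zero. ∎

### B.3. Completion of the proof

Assume (B.2) and the conclusion of Lemma 10. The remaining argument is deterministic. Put $k_2=k_1+M+\nu$.

Let $k_1\le k\le k_2$, let $g$ end in a letter other than $c$, and suppose that $x_k(g)=1$. Construct the staircase of $(g,k)$ using only times at least $k_1$. Then (A.1) holds with $j=k$, its last relation being valid when $\tau_t>k_1$. We define a nonempty set of words $\mathcal W=\mathcal W(g,k)$ by recursion on $k$. For each $0\le t\le\min(t^*,\nu-1)$:

- if $\tau_t=k_1$, include $c^t$;
- otherwise, include $c^ta_{\tau_t-1}w$ for every $w\in\mathcal W(gc^ta_{\tau_t-1},\,\tau_t-1)$.

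Different $t$ contribute different words. The following properties hold by induction on $k$.

(i) Each $w\in\mathcal W$ satisfies $x_{k_1}(gw)=1$ and $|w|\le k-k_1$, and $gw$ does not end in $c^\nu$. In particular, $gw$ is admissible.

(ii) If one word of $\mathcal W$ is a proper prefix of another, the next letter is $c$.

(iii) If $|\mathcal W|<\nu$, each $w\in\mathcal W$ is the word of a path from $k$ to $k_1$ with fewer than $|\mathcal W|$ irregular steps, each of which is a pause or appends $c$.

Properties (i) and (ii) are immediate from the construction. For (iii), note that $|\mathcal W|<\nu$ forces every $t\le t^*$ to contribute. The path for $t$ appends $c^t$ and pauses until time $\tau_t$. This takes $k-\tau_t\le t^*$ irregular steps. If $\tau_t>k_1$, it then makes a regular step and follows a path for the recursively defined set $\mathcal W'$. Since $|\mathcal W|\ge t^*+|\mathcal W'|$, the bound follows. If $\tau_t=k_1$, we use $|\mathcal W|\ge t^*+1$ instead.

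We claim that always $|\mathcal W(g,k)|<\nu$. Take a counterexample with $k$ minimal. Then (iii) applies to all the sets used in its recursion, so each of its words is a concatenation of at most $2\nu+2\le3\nu$ pieces. By (i) and (ii), any $\nu$ of these words contradict Lemma 10.

Consequently, every $w\in\mathcal W(g,k)$ is a concatenation of at most $2\nu$ pieces and has length greater than $k-k_1-\nu$.

If $k=k_2$, then $|w|>M$, so $gw$ is plain. This contradicts (i) and (B.2). Hence no such $g$ exists, and $x_{k_2}$ is a trigger strategy. Moreover, $k_2\le n+m/3+\nu$.

If $g=c^n\sigma$ with $\sigma\in\{(C,D),(D,C)\}$, then $gw$ is again plain, because $c^M$ is tame and $\sigma w$ is simple. Hence $x_k(c^n\sigma)=0$ for $k_1\le k\le k_2$. The same holds for $k>k_2$ by (4). Equation (3) now gives $x_{k+1}(c^n)=x_k(c^n)$ for all $k\ge k_1$. ∎
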